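\documentclass[a4paper]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newcommand{\R}{\mathbf{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Zh}{\widehat{Z}_{T,\Delta}}
\newcommand{\Hh}{\widehat{H}_{T,\Delta}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{expl}{Example}[section]

\makeatletter
\renewcommand\@biblabel[1]{}
\makeatother

\begin{document}
\begin{center}
\textbf{ON ASYMPTOTIC NORMALITY OF CROSS-CORRELOGRAM IRF ESTIMATORS\\
IN SPACES OF CONTINUOUS FUNCTIONS: A SHORT PROOF}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider a linear time-invariant system with a Wiener input and two outputs. The unknown
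$L_2$-integrable component of its impulse response function (IRF) is estimated by the
cross-correlogram of the outputs. Blazhievska and Zaiats proved, under an entropy condition, that
the centred estimator is asymptotically normal in spaces of continuous functions. We give a short
self-contained proof of their theorem, the convergence of finite-dimensional distributions
included. It needs no cumulant expansions and no theory of square-Gaussian processes, and it quotes
no entropy bound. The main point is that the cross-correlogram becomes a conditionally stationary
Gaussian process once the outputs are decoupled. The proof works under Dudley's condition, which is
weaker than the original one and holds whenever the output of the unknown channel is sample
continuous.
\end{abstract}

\section{Introduction}

Cross-correlation is a standard way of identifying a linear channel in signal processing and
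control. In a single-input double-output (SIDO) system, one Wiener process drives an unknown kernel
$H$ and a known kernel $g_\Delta$ which approaches a multiple of the Dirac delta as
$\Delta\to\infty$. The cross-correlogram $\Hh$ of the two outputs over $[0,T]$ then estimates $H$.
Uniform confidence bands call for a central limit theorem (CLT) in $C[a,b]$ for the process
$\Zh=\sqrt T(\Hh-\E\Hh)$.

This CLT is the main result of (Blazhievska and Zaiats 2019, Theorem 3.1), and we know of no other
proof than the one given there. That proof takes the convergence of finite-dimensional distributions
from (Blazhievska and Zaiats 2018). It bounds the increments of $\Zh$ through a double spectral
integral, and then applies Dudley's theorem and three results from (Buldygin and Kozachenko 2000):
an exponential inequality for square-Gaussian variables, a continuity criterion and an equicontinuity
criterion. For single-output systems, see (Buldygin, Utzet and Zaiats 2004), (Buldygin and
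Blazhievska 2009) and (Blazhievska 2020). In that line of work the finite-dimensional step rests on
cumulants of all orders, the diagram formula and integrals with cyclic products of kernels.

We replace all of this with three steps, each proved in full:
\begin{itemize}
\item by the Plancherel theorem, $g_\Delta$ may be replaced with the Dirac delta; what remains is a
Gaussian quadratic form with uniformly small eigenvalues, which gives the finite-dimensional CLT;
\item by a rotation and Jensen's inequality, the two outputs may be made independent at the cost of
a factor $2$ in the expected modulus of continuity;
\item given one output, the decoupled cross-correlogram is stationary and Gaussian; we write it as a
telescoping series of moving averages and bound each term by H\"older's inequality.
\end{itemize}
Beyond elementary analysis and probability, we only quote the basic properties of the double Wiener
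integral and the usual criterion of weak convergence in $C[a,b]$. Both are stated in Section~2.

Each of these devices has a history. Diagonalisation of Gaussian quadratic forms is classical; see
(Nourdin and Peccati 2012, Section 2.7). Gaussian decoupling can be found in (Ledoux and Talagrand
1991, Section 3.2) and (Arcones and Gin\'e 1993), and it was applied to random convolutions in
(Krahmer, Mendelson and Rauhut 2014). The principle that a mixture of stationary Gaussian processes
is controlled by its averaged metric goes back to Fernique and to (Marcus and Pisier 1981); see also
(Ledoux and Talagrand 1991, Chapter 13). Our Lemma~\ref{lem3} is an instance of it. The proof we give
is a convolution form of chaining, suggested by averaging over balls as in (Fernique 1975) and by
Pisier's description of continuous random Fourier series through sums of convolutions (Marcus and
Pisier 1981, Chapter VI). Our contribution is the reduction of the correlogram problem to these
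devices, and the resulting removal of the extra entropy condition.

Section~2 fixes the model. The theorem is stated and proved in Section~3. Section~4 exhibits kernels
which were not covered before, and Section~5 closes the paper. Proofs end with $\Box$, remarks with
$\triangleleft$, and the example with $\Diamond$.

\section{Definitions and preliminaries}

\paragraph{Notations.} Integrals without limits are taken over $\R$. We write:
\begin{itemize}
\item $\|\cdot\|_p$ for the norm of $L_p(\R)$ or $L_p(\R^2)$, and $\|\xi\|_\Omega=(\E\xi^2)^{1/2}$
for a random variable $\xi$;
\item $\phi^*(\lambda)=\int e^{-i\lambda t}\phi(t)\,dt$ for the Fourier--Plancherel transform;
\item $\I_A$ and $|A|$ for the indicator and the Lebesgue measure of a set $A$;
\item $w_\delta(\phi)=\sup\{|\phi(\tau_1)-\phi(\tau_2)|:\ \tau_1,\tau_2\in[a,b],\
|\tau_1-\tau_2|<\delta\}$, where $a<b$ are fixed.
\end{itemize}

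\paragraph{The model and its assumptions.} The setting is that of (Blazhievska and Zaiats 2019).
The kernels $H$ and $g_\Delta$, $\Delta>0$, are real-valued and belong to $L_2(\R)$. Each $g_\Delta$
is even, and there is $c>0$ such that
\begin{equation}\label{g}
M=\sup_{\Delta>0}\|g^*_\Delta\|_\infty<\infty,\qquad
\lim_{\Delta\to\infty}\sup_{|\lambda|\le L}|g^*_\Delta(\lambda)-c|=0\quad\text{for every }L>0.
\end{equation}

\paragraph{Input and outputs.} Let $W$ be a standard Wiener process on $\R$. The outputs
\[
Y(t)=\int H(t-s)\,dW(s),\qquad X_\Delta(t)=\int g_\Delta(t-s)\,dW(s),\qquad t\in\R,
\]
are centred, jointly Gaussian and stationary. It is part of the model that they are a.~s. sample
continuous (see also Remark~\ref{remY}).

\paragraph{The estimator.} Put
\[
\Hh(\tau)=\frac1{cT}\int_0^TY(t+\tau)X_\Delta(t)\,dt,\qquad
\Zh(\tau)=\sqrt T\,\big[\Hh(\tau)-\E\Hh(\tau)\big].
\]
Replacing $g_\Delta$ with $g_\Delta/c$, we assume from now on that $c=1$. The notation
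$T,\Delta\to\infty$ implies no relation between the two parameters.

\paragraph{The limiting process.} Let $Z$ be a separable centred Gaussian process with covariance
\[
C_\infty(\tau_1,\tau_2)=\frac1{2\pi}\int\Big[e^{i(\tau_1-\tau_2)\lambda}|H^*(\lambda)|^2
+e^{i(\tau_1+\tau_2)\lambda}(H^*(\lambda))^2\Big]d\lambda .
\]
By the Plancherel theorem, this equals $\int H(\tau_1+s)[H(\tau_2+s)+H(\tau_2-s)]\,ds$. Hence $Z$ has
the same finite-dimensional distributions as
\begin{equation}\label{Z0}
\frac1{\sqrt2}\int H(\tau+s)\,dW(s)+\frac1{\sqrt2}\int H(\tau-s)\,dW(s),\qquad\tau\in\R.
\end{equation}

\paragraph{Two standard facts.}
\begin{itemize}
\item[(A)] (Nourdin and Peccati 2012, Section 2.7.) The double Wiener integral $I_2$ is a bounded
linear map from real $L_2(\R^2)$ to $L_2(\Omega)$, and
$I_2(f_1\otimes f_2)=\int f_1\,dW\int f_2\,dW-\int f_1f_2$. If $\alpha_j$ are the eigenvalues of the
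integral operator with kernel $\tilde k(s,u)=\frac12[k(s,u)+k(u,s)]$, then
$\sum_j\alpha_j^2=\|\tilde k\|_2^2$ and $I_2(k)=\sum_j\alpha_j(\xi_j^2-1)$ with independent $N(0,1)$
variables $\xi_j$.
\item[(B)] (Billingsley 1999, Theorem 7.5.) Random elements $\zeta_n$ of $C[a,b]$ converge weakly to a
random element $\zeta$ of $C[a,b]$ if their finite-dimensional distributions converge to those of
$\zeta$ and $\lim_{\delta\downarrow0}\limsup_n\Pb\{w_\delta(\zeta_n)>\varepsilon\}=0$ for every
$\varepsilon>0$.
\end{itemize}

\section{Asymptotic normality of $\Zh$ in $C[a,b]$}

Put $\sigma(u)=\big[\int|H^*(\lambda)|^2\sin^2(u\lambda/2)\,d\lambda\big]^{1/2}$. Then
\begin{equation}\label{Y}
\|Y(t)\|_\Omega=\|H\|_2,\qquad \|Y(t+u)-Y(t)\|_\Omega=\sqrt{2/\pi}\,\sigma(u)\le\sigma(u).
\end{equation}
The function $\sigma$ is continuous, even and subadditive, and $\sigma(0)=0$. Let
$\NN_\sigma(\varepsilon)$ be the least number of closed $\varepsilon$-balls of the pseudometric
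$\sigma(\tau_1-\tau_2)$, centred in $[0,1]$, that cover $[0,1]$. Set
$\HH_\sigma=\log\NN_\sigma$. The corresponding entropy for $\sqrt\sigma$ is
$\HH_{\sqrt\sigma}(\varepsilon)=\HH_\sigma(\varepsilon^2)$.

\begin{thm}\label{thm}
Suppose that
\begin{equation}\label{D}
\int_0^1\HH_\sigma^{1/2}(\varepsilon)\,d\varepsilon<\infty .
\end{equation}
Then, for every $[a,b]\subset\R${\rm:} \ {\rm(I)} $Z\in C[a,b]$ a.~s.{\rm;} \ {\rm(II)}
$\Zh\in C[a,b]$ a.~s. for all $T,\Delta>0${\rm;} \ {\rm(III)} $\Zh$ converges weakly to $Z$ in
$C[a,b]$ as $T,\Delta\to\infty$. Moreover, for every $x>0$,
\begin{equation}\label{tail}
\lim_{T,\Delta\to\infty}\Pb\Big\{\sup_{\tau\in[a,b]}|\Zh(\tau)|>x\Big\}
=\Pb\Big\{\sup_{\tau\in[a,b]}|Z(\tau)|>x\Big\}.
\end{equation}
\end{thm}

\begin{rem}
Theorem 3.1 in (Blazhievska and Zaiats 2019) has the same conclusions under the condition
\begin{equation}\label{BZ}
\int_0^1\HH_{\sqrt\sigma}(\varepsilon)\,d\varepsilon<\infty .
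\end{equation}
This implies (\ref{D}), because
$\HH_\sigma^{1/2}(\varepsilon)\le1+\HH_\sigma(\varepsilon)\le1+\HH_\sigma(\varepsilon^2)$ for
$\varepsilon\le1$. \hfill$\triangleleft$
\end{rem}

\begin{rem}
A sample continuous stationary Gaussian process has a finite Dudley integral (Fernique 1975). By
(\ref{Y}), condition (\ref{D}) thus follows from the continuity of $Y$, and Theorem~\ref{thm} holds
under the assumptions of Section~2 alone. Fernique's theorem is not used in the proof.
\hfill$\triangleleft$
\end{rem}

The three lemmas below are the three steps listed in the Introduction. Only the last one uses
(\ref{D}).

\begin{lem}\label{lem1}
The finite-dimensional distributions of $\Zh$ converge to those of $Z$ as $T,\Delta\to\infty$.
\end{lem}

\begin{proof}
Fix finitely many real numbers $\beta_l,\tau_l$ and put $h=\sum_l\beta_lH(\cdot+\tau_l)$. By
(\ref{Z0}), the variance of $\sum_l\beta_lZ(\tau_l)$ is $v=\|h\|_2^2+\int h(s)h(-s)\,ds$. By the
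Cram\'er--Wold device, it suffices to show that $\sum_l\beta_l\Zh(\tau_l)$ converges in law to
$N(0,v)$. By (A), this sum equals $I_2(k_{T,\Delta})$, where
\[
k_{T,\Delta}(s,u)=\frac1{\sqrt T}\int_0^Th(t-s)g_\Delta(t-u)\,dt .
\]
This kernel is the convolution, in the variable $u$, of $g_\Delta$ with
\[
k_T(s,u)=T^{-1/2}h(u-s)\I_{[0,T]}(u),\qquad\|k_T\|_2=\|h\|_2 .
\]

We first remove $\Delta$. The Fourier transform of $k_T$ at $(\lambda,\mu)$ is
$T^{-1/2}h^*(-\lambda)\I_{[0,T]}^*(\lambda+\mu)$. The Plancherel theorem and the substitution
$\nu=T(\lambda+\mu)$ give
\[
\|k_{T,\Delta}-k_T\|_2^2=\frac1{4\pi^2}\iint\big|g_\Delta^*(\nu/T-\lambda)-1\big|^2\,
|h^*(\lambda)|^2\,|\I_{[0,1]}^*(\nu)|^2\,d\lambda\,d\nu .
\]
This tends to zero as $T,\Delta\to\infty$, by (\ref{g}) and dominated convergence. So it is enough
to treat $I_2(k_T)=\sum_j\alpha_j(\xi_j^2-1)$. Here
\[
2\sum_j\alpha_j^2=2\|\tilde k_T\|_2^2=\|h\|_2^2+\int_{-T}^T\Big(1-\frac{|s|}T\Big)h(s)h(-s)\,ds
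\longrightarrow v .
\]

Each $\alpha_j$ equals $\iint k_T(s,u)f(s)f(u)\,ds\,du$ for some real $f$ with $\|f\|_2=1$. Split
$h=h_1+h_2$, where $h_1=h\I_{[-\sqrt T,\sqrt T]}$. Use $\|h_1*f\|_2\le\|h_1\|_1$ for the first part,
and the Cauchy--Schwarz inequality in $L_2(\R^2)$ for the second. This gives
\[
\max_j|\alpha_j|\le T^{-1/2}\|h_1\|_1+\|h_2\|_2\le\sqrt2\,T^{-1/4}\|h\|_2+\|h_2\|_2\longrightarrow0 .
\]
Consequently, for every $\theta\in\R$,
\[
\E e^{i\theta I_2(k_T)}=\prod_j\frac{e^{-i\theta\alpha_j}}{\sqrt{1-2i\theta\alpha_j}}
=\exp\Big\{-\theta^2\sum_j\alpha_j^2+O\Big(\max_j|\alpha_j|\sum_j\alpha_j^2\Big)\Big\}
\longrightarrow e^{-v\theta^2/2}.\qedhere
\]
\end{proof}

Let $(Y',X')$ be an independent copy of the pair $(Y,X)=(Y,X_\Delta)$. For continuous functions
$y,x$, put
\[
B(y,x)(\tau)=\frac1{\sqrt T}\int_0^Ty(t+\tau)x(t)\,dt ,
\]
which is continuous in $\tau$. Thus $\Zh=B(Y,X)-\E B(Y,X)$. The \emph{decoupled cross-correlogram} is
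the process $V=V_{T,\Delta}=B(Y,X')$.

\begin{lem}\label{lem2}
For all $T,\Delta,\delta>0$, we have $\E w_\delta(\Zh)\le2\,\E w_\delta(V)$. Moreover, with
$K=M(1+\|H\|_2)$,
\begin{equation}\label{V}
\|V(\tau)\|_\Omega\le K,\qquad\|V(\tau+u)-V(\tau)\|_\Omega\le K\sigma(u),\qquad\tau,u\in\R.
\end{equation}
\end{lem}

\begin{proof}
Put $Y_\pm=(Y\pm Y')/\sqrt2$ and $X_\pm=(X\pm X')/\sqrt2$. The pairs $(Y_+,X_+)$ and $(Y_-,X_-)$ are
again independent copies of the centred Gaussian pair $(Y,X)$. By bilinearity,
\[
B(Y,X)-B(Y',X')=B(Y_+,X_-)+B(Y_-,X_+).
\]
Given $(Y,X)$, the left-hand side has conditional mean $\Zh$. Each term on the right is distributed
as $V$. Since $w_\delta$ is a seminorm, Jensen's inequality proves the first claim.

For a non-random continuous $y$, condition (\ref{g}) gives
\[
\E\Big(\int_0^Ty(t)X'(t)\,dt\Big)^2=\|g_\Delta*(y\I_{[0,T]})\|_2^2\le M^2\int_0^Ty^2(t)\,dt .
\]
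Apply this conditionally on $Y$, with $y(t)=Y(t+\tau)$ and with $y(t)=Y(t+\tau+u)-Y(t+\tau)$. Taking
expectations and using (\ref{Y}), we obtain (\ref{V}).
\end{proof}

\begin{lem}\label{lem3}
If {\rm(\ref{D})} holds, then
$\lim_{\delta\downarrow0}\sup_{T,\Delta>0}\E w_\delta(V_{T,\Delta})=0$.
\end{lem}

\begin{proof}
For $n\ge0$, put
\[
U_n=\{u\in[-1,1]:\sigma(u)\le2^{-n}\},\qquad\varphi_n=\I_{U_n}/|U_n|,\qquad
p_n=2+\HH_\sigma(2^{-n}),
\]
and let $q_n\in(1,2]$ be the exponent conjugate to $p_n$. Since $\NN_\sigma(2^{-n})$ translates of
$U_n$ cover $[0,1]$, we have $|U_n|\ge e^{-p_n}$. Together with (\ref{D}) and the monotonicity of
$\HH_\sigma$, this yields
\begin{equation}\label{phi}
\|\varphi_n\|_{q_n}=|U_n|^{-1/p_n}\le e,\qquad\sum_{n\ge0}2^{-n}\sqrt{p_n}<\infty .
\end{equation}

Set $\varphi_{-1}=0$ and $D_n=(\varphi_{n+1}-\varphi_{n-1})*V$. By (\ref{V}) and Minkowski's
inequality, $\|(\varphi_n*V)(0)-V(0)\|_\Omega\le K2^{-n}$ for $n\ge0$, and $\|D_0(0)\|_\Omega\le K$.
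Hence $\|D_n(0)\|_\Omega\le3K2^{-n}$ for all $n\ge0$. The following sum telescopes:
\begin{equation}\label{tel}
\sum_{n=0}^m\varphi_n*D_n=\varphi_m*\varphi_{m+1}*V .
\end{equation}
The probability density $\varphi_m*\varphi_{m+1}$ vanishes outside $\{\sigma\le2^{1-m}\}$, so at each
$\tau$ this sum is within $K2^{1-m}$ of $V(\tau)$ in $L_2(\Omega)$. It therefore converges to
$V(\tau)$ a.~s. at all rational $\tau$. As $V$ is continuous,
$w_\delta(V)\le\sum_{n\ge0}w_\delta(\varphi_n*D_n)$ a.~s.

Let $J=[a-1,b+1]$. H\"older's inequality gives
\[
w_\delta(\varphi_n*D_n)\le\kappa_n(\delta)\,\|D_n\|_{L_{p_n}(J)},\qquad
\kappa_n(\delta)=\sup_{|u|<\delta}\|\varphi_n(\cdot+u)-\varphi_n\|_{q_n}.
\]
Given $X'$, the process $D_n$ is a moving average of $Y$ with a fixed bounded weight of compact
support. It is thus conditionally centred, Gaussian and stationary. A centred Gaussian variable
satisfies $(\E|\xi|^p)^{1/p}\le\sqrt p\,\|\xi\|_\Omega$ for $p\ge2$. Since $|J|\ge1$, we get
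\[
\E\big[\|D_n\|_{L_{p_n}(J)}\,\big|\,X'\big]
\le\Big(|J|\,\E\big[|D_n(0)|^{p_n}\,\big|\,X'\big]\Big)^{1/p_n}
\le\Big(|J|\,p_n\,\E\big[D_n^2(0)\,\big|\,X'\big]\Big)^{1/2}.
\]
Taking expectations and summing over $n$, we arrive at
\[
\E w_\delta(V)\le3K|J|^{1/2}\sum_{n\ge0}2^{-n}\sqrt{p_n}\,\kappa_n(\delta).
\]
The right-hand side involves neither $T$ nor $\Delta$. We have $\kappa_n(\delta)\le2e$, and
$\kappa_n(\delta)\to0$ as $\delta\downarrow0$ because translation is continuous in $L_{q_n}(\R)$.
By (\ref{phi}) and dominated convergence, the sum tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
Each of the two integrals in (\ref{Z0}) is distributed as the process $Y$. So $Z$ has the
finite-dimensional distributions of a continuous process and, being separable, is a.~s. continuous.
This is (I).

The process $B(Y,X)$ is a.~s. continuous, and its mean $\sqrt T\int H(s+\tau)g_\Delta(s)\,ds$ is
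continuous in $\tau$. This is (II).

Along any sequence $T_n,\Delta_n\to\infty$, Lemma~\ref{lem1} gives the first hypothesis of (B).
Lemmas \ref{lem2} and \ref{lem3} with Markov's inequality give the second. This proves (III).

To deduce (\ref{tail}) for every $x>0$, we must check that $\sup_{[a,b]}|Z|$ has no atom at $x$.
Results of this kind are well known (Ylvisaker 1968), (Tsirel'son 1975), and a direct argument is
short. By continuity, $Z$ a.~s. vanishes identically on the set $\{\tau:C_\infty(\tau,\tau)=0\}$. The
rest of $[a,b]$ is covered by countably many intervals $S=[a,b]\cap[r,r']$ such that
$C_\infty(\cdot,r)>0$ on $[r,r']$. On such an interval,
\[
Z(\tau)=\frac{C_\infty(\tau,r)}{C_\infty(r,r)}\,Z(r)+R(\tau),
\]
where the process $R$ is independent of the non-degenerate Gaussian variable $Z(r)$. Given $R$, both
$\max_SZ$ and $\min_SZ$ are strictly increasing functions of $Z(r)$, so neither has atoms. Up to a
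null set, the event $\{\sup_{[a,b]}|Z|=x\}$ lies in the countable union of the null events
$\{\max_SZ=x\}$ and $\{\min_SZ=-x\}$.
\end{proof}

\begin{rem}\label{remY}
The continuity of $Y$, assumed in the model, also follows from (\ref{D}) by the proof of
Lemma~\ref{lem3}. Put a measurable version of $Y$ in place of $V$, use (\ref{Y}) for (\ref{V}), and
omit the conditioning. The functions $\varphi_n*D_n$ are continuous, and on $[a,b]$ they are bounded
by $e\|D_n\|_{L_{p_n}(J)}$. These bounds have summable expectations, so (\ref{tel}) converges
uniformly a.~s. to a modification of $Y$. This is the stationary case of Dudley's theorem
(Dudley 1973). \hfill$\triangleleft$
\end{rem}

\section{An example of the unknown IRF component}

\begin{expl}[\textbf{A kernel with a slowly decaying spectrum}]
For $\gamma>1$, define a real even $H\in L_2(\R)$ by
\[
H^*(\lambda)=(e+|\lambda|)^{-1/2}\log^{-\gamma/2}(e+|\lambda|).
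\]
Let $u\downarrow0$. The frequencies $|\lambda|\le2\pi/u$ contribute $O(\log^{-\gamma}(1/u))$ to
$\sigma^2(u)$, since $\sin^2z\le z^2$. As $H^*$ decreases in $|\lambda|$, the contribution of the
other frequencies lies between $\frac12\int_{|\lambda|>4\pi/u}|H^*|^2$ and
$\int_{|\lambda|>2\pi/u}|H^*|^2$. Hence
\[
\sigma^2(u)\asymp\log^{1-\gamma}(1/u),\qquad
\HH_\sigma(\varepsilon)\asymp\varepsilon^{-2/(\gamma-1)}\quad(\varepsilon\downarrow0).
\]
Condition (\ref{BZ}) holds only for $\gamma>5$, whereas Theorem~\ref{thm} applies for all $\gamma>2$.
\hfill$\Diamond$
\end{expl}

\section{Concluding remarks}

The gap between (\ref{BZ}) and (\ref{D}) has two sources. The earlier proof bounds the increments of
$\Zh$ by $\sqrt\sigma$ rather than $\sigma$, and it works with exponential rather than Gaussian
tails. Decoupling removes both losses: conditioning on $Y$ gives the bound (\ref{V}), and
conditioning on $X'$ gives a stationary Gaussian process. As a result, the functional CLT for the
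centred estimator asks nothing of $H\in L_2(\R)$ beyond the sample continuity of its output.

\end{document}
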